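# Characterization of Multiresolution Refinement via a Single ReLU Convolution Layer

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine which multiresolution analyses can be produced by a network that advances one scale per layer. Let $\phi$ be a continuous, compactly supported refinable vector, in any dimension and for any integer dilation matrix. One bias-free ReLU convolution layer, applied repeatedly, generates all finer scales of $\phi$ if and only if the shifts of $\phi$ have finitely many spaces of local linear relations. The generation is exact from a Hölder continuous input, and has any prescribed geometric accuracy from a piecewise linear input. If the condition fails, then no finite set of input features yields all scales, even with unrelated networks of arbitrary size and with sigmoidal, sinusoidal or attention units. Every continuous, compactly supported, scalar dyadic refinable function on the line satisfies the condition. The $M$-band Daubechies scaling function with two vanishing moments satisfies it only for $M=2$.**

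***Index Terms*—Function approximation, neural networks, refinable functions, wavelets.**

## I. Introduction

The layers of a convolutional network are often compared to the scales of a multiresolution analysis. Heinecke, Ho and Hwang [1] asked whether a universal network can approximate with increasing accuracy along its layers, with the basis functions held in the hidden units and the target entering only through the output weights. The difficulty is one of direction. A refinement equation builds coarse functions from fine ones, while such a network must build fine functions from coarse ones. It was observed in [1] that a rectifier can reverse the direction for characteristic functions and univariate B-splines.

That construction starts from coarse functions which are already shifted by multiples of the *finest* mesh size. Each further scale therefore widens all earlier layers. This leaves a basic question open. For which multiresolution analyses is there one network whose $j$-th layer holds the basis at scale $j$, for every $j$? We answer it for all continuous, compactly supported generators.

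- We give a necessary and sufficient condition, called finite type. It concerns only the linear relations among the shifts of the generator.
- Under this condition, one upsampling convolution followed by one rectifier suffices, with the same weights at every scale. The number of edges is proportional to the number of basis functions produced, and earlier layers never change.
- Without this condition, greater depth, scale-dependent weights and piecewise analytic activations do not help. Both cases occur among the classical orthonormal wavelets.

The closest work besides [1] concerns cascade iterates. Daubechies *et al.* [2] realized univariate iterates by ReLU networks of fixed width and linear depth. Gantumur and Bolorkhuu [3] extended this to all dimensions and dilations; see also [4]. There, depth improves the approximation of one function, the refinement equation is used in its linear direction, and every mask is admissible. The reverse direction, studied here, turns out to be obstructed. Layer-wise rates are proved in [5] for networks with sine units that are built for the given target. The constructions in [6], [7] are built for a given accuracy. Our condition weakens local linear independence, for which see [8].

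We borrow the polyhedral torus, chart selection and reversible memory from [3], periodization with clipping from [4], and real-valued stacks from [9]. The main new step is the construction of cut-off functions for possibly fractal sets which a rectifier network can itself refine. It combines lacunary sums, as in Assouad's embedding [10], with an induction on rank of a kind familiar from finite semigroups [11].

## II. Deep ReLU Convolution Networks and Multiresolution

Let $A\in\mathbb Z^{d\times d}$ have all eigenvalues of modulus greater than one. Throughout, $\phi:\mathbb R^d\to\mathbb R^r$ is nonzero, continuous and compactly supported, and
$$\phi(x)=\sum_{k\in\mathbb Z^d}a_k\,\phi(Ax-k)\tag{1}$$
with finitely many nonzero $r\times r$ matrices $a_k$.

We use maximum norms, and *periodic* means $\mathbb Z^d$-periodic. The set $D_m:=\mathbb Z^d\cap A^m[0,1)^d$ represents $\mathbb Z^d/A^m\mathbb Z^d$. The maps $\rho(v)=\max\{0,v\}$ and $\operatorname{clip}(v;h)=\max\{-h,\min\{v,h\}\}$ act componentwise.

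A map is *CPL* if it is continuous with finitely many affine pieces. We use three standard facts.

- A piecewise linear map on a compact polyhedron has a CPL extension. If it is injective, so does its inverse.
- Every CPL function is a maximum of minima of affine functions [12].
- Every CPL function on $\mathbb R^n$ is computed by a ReLU network with $\lceil\log_2(n+1)\rceil$ hidden layers [13].

The map
$$\iota(x):=\big(\operatorname{dist}(x_i,\mathbb Z),\ \operatorname{dist}(x_i-\tfrac14,\mathbb Z)\big)_{i=1}^d$$
embeds $\mathbb R^d/\mathbb Z^d$ as a polyhedron. Hence every periodic, locally CPL function is a CPL function of $\iota$.

### A. Rectified Subdivision and Local Spans

The hat function $H(x)=\rho(1-|x|)$ shows what we are looking for. Its integer shifts alone give the next scale:
$$H(2x)=\rho\big(H(x)-H(x-1)-H(x+1)\big),\qquad H(2x-1)=2\min\{H(x),H(x-1)\}.$$
In general we allow auxiliary channels, but only one rectifier passing per scale.

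*Definition 1:* A *rectified subdivision net* consists of a continuous, compactly supported input $\Psi:\mathbb R^d\to\mathbb R^n$, a finitely supported sequence of $n\times n$ matrices $W_k$, and an $r\times n$ matrix $V$. Its features and outputs are
$$u_0(k;x):=\Psi(x-k),\qquad u_{j+1}(l;x):=\rho\Big(\sum_kW_{l-Ak}\,u_j(k;x)\Big),\qquad \phi_{j,l}(x):=Vu_j(l;x).\tag{2}$$
We require a constant $C$ such that always $|u_j(l;x)|\le C$, and $u_j(l;x)=0$ whenever $|A^jx-l|>C$.

On the unit cube, the first $J$ layers of such a net use $\mathcal O(|\det A|^J)$ edges. At each $x$, only $\mathcal O(1)$ units per layer are nonzero.

Let $\Phi(x):=(\phi(x-k))_{k\in\mathbb Z^d}$, a finitely supported sequence. For bounded open $U$, the space $S(U):=\operatorname{span}\Phi(U)$ is finite dimensional. It is therefore the same for all sufficiently small neighborhoods $U$ of $x$. We call this space the *local span* $S_x$. Its annihilator consists of the linear relations that hold among the shifts of $\phi$ near $x$.

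*Definition 2:* The vector $\phi$ has *finite type* if $\{S_x:x\in[0,1]^d\}$ is finite.

Call a map $N$ on $\mathbb R^n$ *tame* if there are finitely many real analytic maps $P_i$ on $\mathbb R^n$ with $N(v)\in\{P_i(v)\}_i$ for every $v$. Compositions and tuples of tame maps are tame. Thus all finite networks built from affine maps, rectifiers, thresholds, sigmoids, sines, products, max-pooling and softmax are tame.

*Theorem 3:* The following are equivalent.

**(a)** $\phi$ has finite type.

**(b)** Some rectified subdivision net with Hölder continuous input satisfies $\phi_{j,l}(x)=\phi(A^jx-l)$ for all $j\ge0$, $l$ and $x$.

**(c)** For every $\varepsilon\in(0,1)$, some rectified subdivision net with CPL input satisfies $|\phi_{j,l}(x)-\phi(A^jx-l)|\le C\varepsilon^j$ for all $j\ge0$, $l$ and $x$.

**(d)** There are a map $\Theta:[0,1]^d\to\mathbb R^n$, with no regularity assumed, and tame maps $N_{j,l}$ such that $\phi(A^jx-l)=N_{j,l}(\Theta(x))$ on $[0,1]^d$ for all $j\ge0$ and $l$.

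The proof occupies Sections II-B to II-E. We first record some properties of $\phi$. Put
$$(Tv)_k:=\sum_ma_mv_{Ak+m},\qquad(\tau^lv)_k:=v_{k-l}.$$
Then
$$\Phi(x)=T\Phi(Ax),\qquad S_x=TS_{Ax},\qquad S_{x+l}=\tau^lS_x.\tag{3}$$
Let $\Gamma$ be the set on which $\dim S_x$ attains its minimum. The spaces $S_x$ with $x\in\Gamma$ are called *generic spans*.

*Lemma 4:*

(i) $\Gamma$ is open, dense and periodic, $A^{-1}\Gamma\subset\Gamma$, and $S_x$ is locally constant on $\Gamma$.

(ii) $T$ is injective on every generic span.

(iii) $\phi$ has finite type if $\{S_x:x\in\Gamma\cap[0,1]^d\}$ is finite.

(iv) $\phi$ is Hölder continuous with some exponent $\alpha\in(0,1]$.

*Proof:* We have $S_y\subset S_x$ for $y$ near $x$, which gives openness and local constancy. By (3), $\Gamma$ is periodic and $\dim S_x\le\dim S_{Ax}$. This gives $A^{-1}\Gamma\subset\Gamma$ and (ii). Density follows because $\Gamma$ contains $A^{-j}(y+\mathbb Z^d)$ for all $y\in\Gamma$ and $j\ge0$. By density and continuity, $S(U)$ is the sum of the generic spans occurring in $U$. Together with (3), this proves (iii).

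For (iv), let $\mathcal S$ be the space of all, possibly infinite, linear combinations of integer shifts of the components of $\phi$. For $f\in\mathcal S$, let $[f]$ be the supremum of the oscillations of $f$ on the cubes $k+[-1,1]^d$. The restriction of $\mathcal S$ to such a cube is finite dimensional. So there is $\delta>0$ with $|f(x)-f(y)|\le[f]/2$ for all $f\in\mathcal S$ and $|x-y|\le\delta$.

By (1), $f\circ A^{-1}\in\mathcal S$. If $2\|A^{-m}\|\le\delta$, then $[f\circ A^{-m}]\le[f]/2$. Iterating gives $|\phi(x)-\phi(y)|\le C2^{-n}$ whenever $\|A\|^{mn}|x-y|\le\frac12$. ∎

### B. Necessity of Finite Type

*Proof that each of (b) and (c) implies (d):* Position $l$ in layer $j+i$ depends only on positions in layer $j$ within a fixed distance of $A^{-i}l$, since $\sum_t\|A^{-t}\|<\infty$. If $\phi(A^i\cdot-l)$ does not vanish identically on $[0,1]^d$, then $A^{-i}l$ lies in a fixed bounded set. Hence there is $R$ such that, for all these $i,l$ and all $y\in[0,1]^d$,
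$$\phi_{j+i,l}(A^{-j}y)=N_{i,l}(\Theta_j(y)),\qquad\Theta_j(y):=\big(u_j(k;A^{-j}y)\big)_{|k|\le R}.$$
Here $N_{i,l}$ is CPL and independent of $j$. As $j\to\infty$, the left side tends to $\phi(A^iy-l)$. Let $\Theta(y)$ be any cluster point of the bounded sequence $\Theta_j(y)$, and take $N_{i,l}=0$ for the remaining $i,l$. ∎

*Proof that (d) implies (a):* Let $Z\subset\mathbb R^n$ be a connected real analytic submanifold of least dimension for which $E:=\Theta^{-1}(Z)$ is nonmeager. One exists by Baire's theorem. We claim that
$$\operatorname{span}P(\Theta(E'))=\operatorname{span}P(Z)\tag{4}$$
for every nonmeager $E'\subset E$ and every real analytic map $P$ on $\mathbb R^n$.

Otherwise some analytic function vanishes on $\Theta(E')$ but not on all of $Z$. Its zero set in $Z$ is covered by countably many connected analytic submanifolds of smaller dimension. Indeed, in local coordinates each zero lies in a set where some derivative vanishes and has nonzero gradient. One of these submanifolds has a nonmeager preimage, contradicting minimality.

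Next, there is an open ball $B\subset[0,1]^d$ such that $E$ is nonmeager in every nonempty open subset of $B$. If not, the rational balls in which $E$ is meager would have dense union, and $E$ would be meager. Choose $j,l$ with $A^jB\supset l+[-1,2]^d$. On $B$, the finitely many nonzero entries of $\Phi(A^jx-l)$ form a tame function of $\Theta(x)$. Let $P_1,\dots,P_m$ be its analytic branches.

Take $y\in\Gamma\cap[0,1]^d$ and an open neighborhood $U\subset[-1,2]^d$ with $S(U)=S_{y'}=S_y$ for all $y'\in U$. For some $i$, the identity $\Phi(A^jx-l)=P_i(\Theta(x))$ holds on a nonmeager set $E'\subset E\cap A^{-j}(U+l)$. The set $A^jE'-l$ is dense in some nonempty open subset of $U$, so its image under $\Phi$ spans $S_y$. By (4), $S_y=\operatorname{span}P_i(Z)$. Thus at most $m$ generic spans occur in the unit cube, and Lemma 4(iii) applies. ∎

### C. From Recursions to One Convolution Layer

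Both converse implications use the following lemma. It turns a finite dimensional recursion into the architecture (2).

*Lemma 5:* Let $G_0:\mathbb R^d\to\mathbb R^n$ be continuous and periodic. Let $N$ be CPL, and suppose that the maps $G_j:=N^j\circ G_0$ are uniformly bounded. Let $Y:\mathbb R^d\times\mathbb R^n\to\mathbb R^r$ be CPL, with $Y(y,v)=0$ for $y$ outside a bounded set. Then some rectified subdivision net has the outputs
$$\phi_{j,l}(x)=Y(A^jx-l,\,G_j(x)),$$
and its input is a CPL function of $(x,G_0(x))$.

*Proof:* Let $K\ge3$ bound all $G_j$. Put $Q:=[-2,3]^d$, $b(y):=\rho(1-\operatorname{dist}(y,Q))$ and $c(y):=\operatorname{dist}(y,\mathbb R^d\setminus Q)$. Define
$$\Xi(y,v):=\big(b(y),\ c(y),\ \operatorname{clip}((y,v);Kb(y)),\ Y(y,v)\big)\in\mathbb R^m.$$
This vanishes for $y$ outside a bounded set $B$. Choose $L>\lceil\log_2(m+1)\rceil$ with $A^{-L}B\subset[-1,1]^d$.

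For $e\in D_L$, the CPL map $P_e(y,v):=\Xi(A^Ly-e,N^Lv)$ vanishes unless $y\in[-1,2]^d$, where $c\ge1$. It is bounded by some $K'$ for $|v|\le K$. In max-min representations of its components, multiply every constant term by a new variable. This gives a positively homogeneous $\hat P_e$ with $\hat P_e(1,y,v)=P_e(y,v)$. Checking $y\in Q$ and $y\notin Q$ separately shows that, for $|v|\le K$,
$$P_e(y,v)=\operatorname{clip}\Big(\hat P_e\big(b(y),\operatorname{clip}((y,v);Kb(y))\big);\,K'c(y)\Big).$$
So $P_e=H_e\circ\Xi$, with $H_e$ positively homogeneous and CPL on $\mathbb R^m$. By [13], $H_e$ needs fewer than $L$ hidden layers. The biases may be deleted, since $H_e(w)=\lim_{t\to\infty}H_e(tw)/t$ (cf. [14]).

Let $X_0(j,k)$ list the positive and negative parts of $\Xi(A^jx-k,G_j(x))$. After padding with identity layers, we obtain fixed matrices $B_1,\dots,B_L$ with
$$X_i(j,k):=\rho\big(B_iX_{i-1}(j,k)\big),\qquad X_L(j,k)=\big(X_0(j+L,A^Lk+e)\big)_{e\in D_L}.$$
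We also let $X_i(j,k)$ carry a copy of $X_0(j,k)$ for $i<L$.

Thus $L$ layers advance $L$ scales. We run $L$ such computations in a staggered way, by setting
$$u_j(k):=\Big(X_i\big(j+L-1-i,\ A^{L-1-i}k+e\big)\Big)_{0\le i<L,\ e\in D_{L-1-i}}.$$
The blocks of $u_{j+1}$ have the form $X_i(j+L-i,l')$. For $i\ge1$, such a block equals $\rho(B_iX_{i-1}(j+L-i,l'))$. For $i=0$, it is part of $\rho(B_LX_{L-1}(j,k))$, where $l'\in A^Lk+D_L$. In both cases the argument is a block of $u_j$.

These rules do not depend on $j$. They are invariant under shifting the input position by $k_0$ and the output position by $Ak_0$. So they have the form (2). Periodicity gives $u_0(k;x)=u_0(0;x-k)$. Boundedness and localization are inherited from $\Xi$. The output is read linearly from the copy of $X_0(j,k)$ in $X_{L-1}(j,k)$. ∎

### D. Refinement From a Piecewise Linear Input

By Lemma 4(ii), the refinement equation can be inverted once the generic span is known. For finite type this is a finite amount of information per scale, so it can be prepared in advance on a stack.

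*Proof that (a) implies (c):* We describe the map $N$ of Lemma 5 as a program on finitely many real registers. After each instruction, every register is clipped to a fixed interval containing its intended values.

Elements of finite sets are stored as indicator vectors. Case distinctions are then CPL, because $\beta v=\operatorname{clip}(v;K\beta)$ for $\beta\in\{0,1\}$ and $|v|\le K$. As in [9], a stack $w_1w_2\cdots$ over $\{1,\dots,q\}$ is stored as $\sum_i(2w_i-1)(2q)^{-i}$. The different top symbols and the empty stack correspond to disjoint compact sets, so all stack operations are CPL. Counters are stacks over one symbol. Hence any fixed number of instructions of a program with finite control is one CPL map.

*Step 1: Running the orbit in both directions.* Following [3], consider
$$(\iota(y),w)\mapsto\big(\iota(Ay),\ \iota(y)+\delta w\big),\qquad w\in[0,1]^{2d}.$$
Distinct preimages under $A$ of a point of the torus have uniformly separated images under $\iota$. So, for small $\delta>0$, this is an injective piecewise linear self-map of a compact polyhedron. The program can therefore step from $\iota(x)$ up to $\iota(A^nx)$ and back down.

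*Step 2: Preparing scale $J$.* Fix $y_0\in\Gamma$ and an integer $\kappa>2$, and let $n=\kappa J$. Step up to $\iota(A^nx)$. For each $z\in\{0,\frac12\}^d$, store the penalty
$$\gamma_z:=\rho\big(8\operatorname{dist}(A^nx,z+\mathbb Z^d)-2\big).$$
At least one penalty is zero. Call $z$ *valid* if $\gamma_z\le1$. The following computation is run on separate registers for each $z$. For invalid $z$ we will use only that these registers are bounded.

For valid $z$, let $l_n\in\mathbb Z^d$ be the unique point with $|A^nx-l_n-z|\le\frac38$. Define $l_j$ and $e_{j+1}\in D_1$ downwards by $l_{j+1}=Al_j+e_{j+1}$. Put
$$\xi_j:=A^jx-l_j,\qquad\eta_j:=A^{j-n}(l_n+y_0)-l_j.$$
Then $\xi_j=A^{-1}(\xi_{j+1}+e_{j+1})$, and likewise for $\eta_j$. Both sequences stay in a fixed closed cube $B$, all $\eta_j$ lie in $\Gamma$, and
$$|\xi_j-\eta_j|\le C\|A^{j-n}\|.\tag{5}$$

The registers hold $\xi_j$, the name of $S_{\eta_j}$, and $v_j:=\Phi(\eta_j)$. By (a), there are finitely many names. Only the finitely many entries of $\Phi$ that do not vanish on $B$ are stored. At $j=n$, the value $\xi_n$ is a CPL function of $\iota(A^nx)$, and the other two values are constants.

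One downward step works as follows. The compact sets
$$\{(\xi,\iota(A^{-1}(\xi+e))):\xi\in B\},\qquad e\in D_1,$$
are disjoint. So the indicator of $e_{j+1}$ is a CPL function of $(\xi_{j+1},\iota(A^jx))$. Compute $\xi_j$ and
$$v_j=T\tau^{e_{j+1}}v_{j+1},\qquad S_{\eta_j}=T\tau^{e_{j+1}}S_{\eta_{j+1}},$$
and push $(e_{j+1},S_{\eta_{j+1}})$ on a stack. Stop at $j=J$.

*Step 3: Advancing one scale.* Pop $(e,S)$. By Lemma 4(ii), $T\tau^e$ is injective on $S$. Hence
$$\xi_{j+1}=A\xi_j-e,\qquad v_{j+1}=(T\tau^e|_S)^{-1}v_j.$$
Only finitely many matrices occur, so this takes a fixed number of instructions.

*Step 4: Scheduling.* Keep $\iota(x)$ in a register and use two copies of the remaining working registers. For $J=2,4,8,\dots$, the first copy performs Step 2 between times $J/2$ and $J$. This takes $\mathcal O(\kappa J)$ instructions, counting included, and thus a fixed number per time step. At time $J$ its result is transferred to the second copy, which then performs Step 3 once per time step. The schedule does not depend on $x$.

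We have obtained a bounded recursion $G_{j+1}=N(G_j)$, where $G_0$ consists of $\iota$ and constants. For $J\le j<2J$, the state $G_j$ contains every $\gamma_z$, and contains $\xi_j$ and $v_j$ for every valid $z$.

*Step 5: Output.* From the registers belonging to $z$, form the finite sum
$$Y_z:=\sum_k\operatorname{clip}\big((v_j)_k;\ \|\phi\|_\infty\,\rho(1-|\xi_j-y-k|)\big).$$
For valid $z$ and $y=A^jx-l$, this equals $\Phi(\eta_j)_{l-l_j}$, whereas $\phi(y)=\Phi(\xi_j)_{l-l_j}$. We have $n-j\ge(\kappa/2-1)j$. So (5) and Lemma 4(iv) bound the difference by $C\varepsilon^j$ once $\kappa$ is large.

The same bound holds for $Y:=\max_z(Y_z-C'\gamma_z)$ with $C'$ large, because invalid $z$ cannot attain the maximum and one penalty is zero. Finally, clip $Y$ by a compactly supported CPL function of $y$ that is at least $|\phi(y)|$. This does not increase the error. Lemma 5 now gives (c), with the levels $j<2$ absorbed in the constant. ∎

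### E. Exact Refinement

For exact refinement, all future choices of inverse must be stored in finitely many continuous functions. The regions
$$F_S:=\overline{\{x\in\Gamma:S_x=S\}}$$
on which the different inverses apply need not be polyhedral. Moreover, $\phi$ may be only Hölder continuous across their boundaries. We therefore need cut-off functions that grow like $\operatorname{dist}(x,F_S)^\alpha$ and can themselves be refined.

A *state* is a periodic Hölder map $G:\mathbb R^d\to\mathbb R^n$ that includes the components of $\iota$. A function $f$ is *readable* from $G$ if near every point $f=N\circ G$ for some CPL map $N$. Locally CPL functions of $x$ are readable, and so are integer shifts and CPL combinations of readable functions.

Local representations can be glued. Cover a compact set by finitely many open cubes $U_i$ on which $f=N_i\circ G$. Choose CPL functions $\gamma_i\ge0$ with $\gamma_i\ge1$ off $U_i$ and $\min_i\gamma_i=0$ on the compact set. Then, on that set and for large $C$,
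$$f=\max_i\,(N_i\circ G-C\gamma_i).\tag{6}$$
If $f$ is periodic, use the sets $U_i+\mathbb Z^d$ and periodic $\gamma_i$. Then (6) expresses $f$ as a single CPL function of $G$ on all of $\mathbb R^d$.

Call $G$ *closed* if $G\circ A$ is readable from $G$. Let $\mathcal R$ be the class of functions readable from some closed state. It suffices to prove that $\phi\in\mathcal R$. Indeed, (6) then gives $G\circ A=N\circ G$ and, after a cut-off in $y$, $\phi(y)=Y(y,G(y))$. Lemma 5 with $G_j=G\circ A^j$ yields (b).

*Lemma 6:* The class $\mathcal R$ is invariant under CPL combinations, under $f\mapsto f\circ A$, and under translation by any $z$ with $(A-I)z\in\mathbb Z^d$. It contains the corresponding class for $A^m$. If $h\in\mathcal R$ is periodic and $0<\mu<1$, then $\sum_{j\ge0}\mu^jh\circ A^j\in\mathcal R$.

*Proof:* Tuples of closed states are closed, and the claim on $f\circ A$ follows from the definition. If $G$ is closed, then so is $(\iota,G(\cdot-z))$, because $G(Ax-z)=G(A(x-z))$. If $G$ is closed for $A^m$, then $(G,G\circ A,\dots,G\circ A^{m-1})$ is closed for $A$.

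The sum $s$ of the series is Hölder for every sufficiently small exponent, and $s\circ A=(s-h)/\mu$. Appending $s$ to a closed state for $h$ therefore gives a closed state. ∎

To store a compactly supported Hölder function $f$ in a state, let $\chi(x):=\min\{1,\rho(2-4|x|)\}$ and put
$$f^\sharp_z(x):=\sum_{l\in\mathbb Z^d}\operatorname{clip}\big(f(x-l);\ \|f\|_\infty\,\chi(x-l-z)\big).$$
Here $z$ runs over a finite $\frac18$-net of $\operatorname{supp}f$. At most one summand is nonzero at each $x$. The vector $f^\sharp=(f^\sharp_z)_z$ is periodic and Hölder. Near each point, $f$ equals zero or one of the $f_z^\sharp$. Thus $f$ is readable from a given state if and only if $f^\sharp$ is.

The next lemma shows that locally constant information can be stored once a suitable amplitude is available.

*Lemma 7:* Let $s\in\mathcal R$ be periodic and nonnegative, with $s\circ A\le Cs$ for some $C\ge1$. Let $O$ be a bounded open subset of $\{s>0\}$ that is relatively closed in $\{s>0\}$. Then $f:=s\mathbf 1_O\in\mathcal R$.

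*Proof:* A segment from a point in $O$ to a point outside $O$ contains a zero of $s$. Hence $f$ is Hölder. Put $\nu:=1/(3C)$ and $t:=\sum_{j\ge0}\nu^jf^\sharp\circ A^j$, which is periodic and Hölder. Since $0\le f_z^\sharp\le s$,
$$0\le t_z-f_z^\sharp\le s/2.$$
Now $f$ takes only the values $0$ and $s$. So wherever $f=f_z^\sharp$, we have
$$f=\min\{s,\rho(2t_z-s)\}.$$
If $G$ is a closed state for $s$, then $f$, and hence $f^\sharp$, is readable from $(G,t)$. This state is closed, because $t\circ A=(t-f^\sharp)/\nu$. ∎

*Lemma 8:* Let $\phi$ have finite type, and suppose that $\theta:=\|A^{-1}\|\le\frac15$. For every generic span $S$ and bounded set $B$, there is a nonnegative $g_S\in\mathcal R$ that vanishes on $F_S$ and satisfies
$$g_S(x)\ge\operatorname{dist}(x,F_S)^\alpha\qquad\text{for }x\in B.$$

*Proof:* Put $\mu:=\theta^\alpha$ and $p(x):=\rho(1-4\operatorname{dist}(x,\mathbb Z^d))$.

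*Step 1: Nested cells.* Let $\pi(l):=\lfloor A^{-1}l+\frac12\rfloor$, componentwise, and $Q:=(-\frac14,\frac14)^d$. Define the open sets
$$\Omega_k:=\bigcup_{j\ge0}\ \bigcup_{\pi^j(l)=k}A^{-j}(l+Q).$$
They satisfy $\Omega_k=k+\Omega_0$ and $A^{-1}\Omega_l\subset\Omega_{\pi(l)}$. Every point of $\Omega_k$ is within $\frac\theta4+\frac1{2(1-\theta)}<\frac34$ of $k$.

These sets are pairwise disjoint. To see this, suppose that $x$ lies in $A^{-j}(l+Q)$ and in $A^{-j'}(l'+Q)$ with $j\le j'$. Then $A^jx$ is at distance less than $\frac14$ from $l$ and less than $\frac34$ from $\pi^{j'-j}(l')$. So these two lattice points coincide, and $\pi^j(l)=\pi^{j'}(l')$.

Call $A^{-j}\Omega_k$ a *cell of level $j$*. It has diameter less than $2\theta^j$ and lies in exactly one cell of each lower level. If $p(A^jx)>0$, then $x$ lies in a cell of level $j$.

For a cell $\Delta$, let $\Lambda(\Delta):=\{S_x:x\in\Delta\cap\Gamma\}$, and let $\lambda(\Delta)$ be its cardinality. Passing to a subcell can only shrink $\Lambda$. By (3), local constancy, and the density of $A^{-1}\Gamma$,
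$$\Lambda(A^{-1}\Delta)=\{TS':S'\in\Lambda(\Delta)\},\qquad\text{so}\quad\lambda(A^{-1}\Delta)\le\lambda(\Delta).\tag{7}$$
Integer shifts preserve $\lambda$. In particular, all cells of level zero have the same value $q_0$, which is finite by assumption.

If $x$ lies in a cell with $\lambda\le q$, let $\Delta_q(x)$ be the one of lowest level. This cell is a locally constant function of $x$. By inclusion and cardinality,
$$x\in\Delta,\ \lambda(\Delta)=q\quad\Longrightarrow\quad\Lambda(\Delta_q(x))=\Lambda(\Delta).\tag{8}$$

*Step 2: One amplitude for each value of $\lambda$.* For $q=q_0,\dots,1$ we construct a periodic $s_q\in\mathcal R$ with the following properties.

1. $s_q\ge0$ and $s_q\circ A\le s_q/\mu$.
2. If $s_q(x)>0$, then $x$ lies in a cell with $\lambda\le q$.
3. If $x$ lies in a cell of level $j$ with $\lambda\le q$, then $s_q(x)\ge\mu^jp(A^jx)$.

Start with $s_{q_0}:=\sum_{j\ge0}\mu^jp\circ A^j$. For $q<q_0$, put
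$$h(x):=\sum_{q<q'\le q_0}s_{q'}(Ax)\,\mathbf 1\big[\lambda\big(A^{-1}\Delta_{q'}(Ax)\big)\le q\big],\qquad s_q:=\sum_{t\ge0}\mu^{t+1}h\circ A^t.$$
A summand of $h$ is understood to be zero where $s_{q'}(Ax)=0$.

Each summand has the form $s\mathbf 1_O$, where $s=s_{q'}\circ A$ and $O$ is periodic, open and relatively closed in $\{s>0\}$. The disjoint open sets $\Omega_k$ cover $\{s>0\}$, so Lemma 7 applies to $O\cap\Omega_0$. Summing over integer shifts gives $h\in\mathcal R$, and Lemma 6 gives $s_q\in\mathcal R$. Property 1 is immediate, and property 2 follows from (7).

For property 3, let $x\in\Delta$, where $\Delta$ has level $j$ and $\lambda(\Delta)\le q$. Since $\lambda(A^j\Delta)=q_0>q$, there is $0\le t<j$ with
$$\lambda(A^t\Delta)\le q<q':=\lambda(A^{t+1}\Delta).$$
By (8), the cells $\Delta_{q'}(A^{t+1}x)$ and $A^{t+1}\Delta$ have the same set $\Lambda$. By (7), so do their images under $A^{-1}$. The indicator belonging to $q'$ in $h(A^tx)$ is therefore one. Property 3 for $q'$ now gives
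$$s_q(x)\ge\mu^{t+1}s_{q'}(A^{t+1}x)\ge\mu^jp(A^jx).$$

*Step 3: A cut-off for one grid.* Let $O_q$ consist of the points $x$ that satisfy $s_q(x)>0$ and $S\notin\Lambda(\Delta_q(x))$, and that lie in a cell of level zero meeting $B$. By Lemma 7,
$$g:=\sum_qs_q\mathbf 1_{O_q}\in\mathcal R.$$
Cells are open, so every cell meeting $F_S$ has $S\in\Lambda$. Hence $g=0$ on $F_S$. We also have
$$g(x)\ge\mu^jp(A^jx)\qquad\text{if }x\in B\text{ and }\operatorname{dist}(x,F_S)>2\theta^j.\tag{9}$$
Indeed, if $p(A^jx)>0$, then $x$ lies in a cell $\Delta$ of level $j$, and this cell misses $F_S$. Apply (8) and property 3 with $q=\lambda(\Delta)$.

*Step 4: Shifted grids.* Let $z$ run over representatives of the finite group $(A-I)^{-1}\mathbb Z^d/\mathbb Z^d$. Since $\|(A-I)^{-1}\|\le\frac14$, we have $\max_zp(y-z)\ge\frac12$ for every $y$. Also $A^jz\equiv z$ modulo $\mathbb Z^d$.

Each $\phi(\cdot+z)$ is refinable and of finite type. Apply Step 3 to it, with the sets $F_S-z$ and $B-z$. Translate the result back by Lemma 6 and sum over $z$. The sum vanishes on $F_S$. By (9), it is at least $\mu^j/2$ at every $x\in B$ with $\operatorname{dist}(x,F_S)>2\theta^j$.

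Choosing the least such $j\ge0$, and using $\mu^j=\theta^{j\alpha}$, bounds the sum below by a positive multiple of $\operatorname{dist}(x,F_S)^\alpha$ on $B$. Rescaling gives $g_S$. ∎

*Proof that (a) implies (b):* The vector $\phi$ is refinable for every power of $A$. By Lemma 6, to prove $\phi\in\mathcal R$ we may assume that $\|A^{-1}\|\le\frac15$.

Let $B$ be a bounded neighborhood of $A[0,1]^d$. Finitely many sets $F_S$ meet $B$, and they cover it. For each of these $S$, Lemma 4(ii) provides a linear map $L_S$ with range $S$ such that $L_ST$ is the identity on $S$. The map $\Phi-L_ST\Phi$ vanishes on $F_S$ and is $\alpha$-Hölder on bounded sets. Therefore
$$|\Phi-L_ST\Phi|\le Cg_S\quad\text{on }B.$$
At each point of $B$, some $g_S$ vanishes. Using $T\Phi(Ax)=\Phi(x)$, we obtain the entrywise identity
$$\Phi(Ax)=\min_S\big(L_S\Phi(x)+Cg_S(Ax)\big),\qquad Ax\in B.\tag{10}$$

Let $G$ be a closed state from which all these $g_S$ are readable. By (10), $\phi^\sharp\circ A$ is readable from $(G,\phi^\sharp)$ near the unit cube, and hence everywhere by periodicity. So $(G,\phi^\sharp)$ is closed and $\phi\in\mathcal R$. This completes the proof of Theorem 3. ∎

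### F. Wavelets and Function Approximation

Finite type holds in several standard situations.

- If the shifts are locally linearly independent, then every $S_x$ is a coordinate subspace.
- If $\phi$ has finitely many polynomial pieces, then (d) holds with $\Theta(x)=x$. This covers the continuous box splines.
- Tensor products preserve finite type, since $S_{(x,y)}=S_x\otimes S_y$.

In the univariate dyadic setting of [1], no hypothesis is needed. The following argument adapts the classical results on factorization and local independence in [15], [16].

*Proposition 9:* If $d=r=1$ and $A=2$, then $\phi$ has finite type.

*Proof:* Identify a sequence $v$ with the Laurent polynomial $\sum_kv_kz^{-k}$, and let $a(z):=\sum_ka_kz^k$. Write $w=w_{\rm e}(z^2)+zw_{\rm o}(z^2)$. Then $Tv=(av)_{\rm e}$.

The span of $\Phi(\mathbb R)$ is shift invariant, so it is an ideal $(g)$. By (3), $T$ maps it onto itself. Its image is also the ideal generated by $(ag)_{\rm e}$ and $(ag)_{\rm o}$. Hence $ag=g(z^2)b$, with $b_{\rm e}$ and $b_{\rm o}$ coprime. Then $\Phi/g$ is the shift sequence of a continuous, compactly supported function with mask $b$ and local spans $S_x/g$. We may thus assume that $a_{\rm e}$ and $a_{\rm o}$ are coprime.

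The kernel of $T$ now consists of the products $za(-z)w(z^2)$. Let $m$ be the difference between the extreme exponents of $a$. The extreme exponents of a nonzero kernel element differ by at least $m$. On the other hand, $\phi$ is supported in an interval of length $m$ with integer endpoints. Between consecutive integers, only $m$ consecutive shifts can be nonzero. So $T$ is injective on $S(U)$ whenever $U\subset(k,k+1)$.

For a dyadic interval $U=2^{-j}(k,k+1)\subset(0,1)$, it follows that $S(U)=T^jS((k,k+1))$ has the same dimension as $S((0,1))$. The two spaces are therefore equal, and $S_x$ is constant on $(0,1)$. ∎

This fails for every larger dilation factor. For $M\ge2$, let $\sigma:=\sqrt{(2M^2+1)/3}$. The orthonormal $M$-band Daubechies scaling function with two vanishing moments [17] has the mask
$$a(z)=\frac1M(1+z+\dots+z^{M-1})^2\Big(\frac{1+\sigma}2+\frac{1-\sigma}2z\Big).$$
Its difference scheme has norm $\sigma/M<1$, so the function is continuous by the standard contraction criterion [18]. Its shifts reproduce linear polynomials. Local polynomial behavior of such functions is known (cf. [19]), and here it is the obstruction.

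*Proposition 10:* For $M\ge3$, this scaling function does not have finite type.

*Proof:* Linear reproduction gives a linear map $P$ with $P\Phi(x)=(1,x)$. Thus $P$ maps each $S_x$ onto $\mathbb R^2$. The support of $\phi$ lies in $[0,2+\frac1{M-1}]$, so only two shifts are nonzero on $(\frac1{M-1},1)$. Every generic span $S$ therefore has dimension two, and $\Phi(x)=(P|_S)^{-1}(1,x)$ on $F_S$.

If $\phi$ had finite type, it would be a continuous selection from finitely many affine functions on $[0,1]$. So $\phi(x)=cx$ on some interval $[0,\delta]$. Since $a_0\ne0$, the left endpoint $u$ of the support satisfies $u=u/M$. Hence $u=0$ and $c\ne0$. But $\phi(x)=\frac{1+\sigma}{2M}\phi(Mx)$ on $[0,1/M]$, which forces $\sigma=1$. This is a contradiction. ∎

We return to the approximation question of [1].

*Corollary 11:* Let $\phi$ be the $d$-fold tensor product of a dyadic Daubechies scaling function with $p\ge2$ vanishing moments, and let $A=2I$. There is one rectified subdivision net with CPL input such that, for all $0<s<p$, all $f\in C^s(\mathbb R^d)$ supported in $[0,1]^d$, and all $j\ge0$,
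$$\Big\|f-\sum_lc_{j,l}\,\phi_{j,l}\Big\|_\infty\le C_s2^{-js}\|f\|_{C^s},\qquad c_{j,l}:=2^{jd}\int f(x)\phi(2^jx-l)\,dx.$$
The approximant at layer $j$ uses $\mathcal O(2^{jd})$ edges. A local change of $f$ affects only nearby output weights.

*Proof:* By Proposition 9 and the tensor product property, Theorem 3(c) applies. Take $\varepsilon=2^{-p}$. At each point only boundedly many terms are nonzero. So the sum differs from the orthogonal projection of $f$ at scale $j$ by at most $C2^{-jp}\|f\|_\infty$. The projection error is $\mathcal O(2^{-js}\|f\|_{C^s})$, because the projection is local, uniformly bounded, and reproduces polynomials of degree less than $p$ [20]. ∎

*Remarks:* (i) The obstruction is not caused by asking for exact equality. The first proof in Section II-B applies to any repeated local layer that is continuous and tame. If $\phi$ is not of finite type, no such layer with bounded features can make the error tend to zero.

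(ii) The obstruction disappears if fractional shifts of the coarse function are supplied, as in [1]. Let $\phi$ be any scalar solution of (1). Write its mask as $a(z)=cz^v(1-u(z))$, with the exponents of $u$ in an open half-space. Let $w^{(n)}$ be the coefficient sequence of $c^{-1}z^{-v}(1+u+\dots+u^{n-1})$, and put
$$g_n(x):=\sum_iw_i^{(n)}\phi(A^{-1}(x-i)).$$
Then $g_n-\phi$ is a combination of the shifts of $\phi$ by the exponents of $u^n$, which leave every bounded set as $n\to\infty$. For suitable $n<n'$, the supports of $\phi$, $g_n-\phi$ and $g_{n'}-\phi$ are disjoint. Hence $\phi=\operatorname{median}(0,g_n,g_{n'})$. Finite type is thus the condition for obtaining all scales from a fixed set of inputs.

(iii) Theorem 3 is a statement in exact real arithmetic. We have not estimated the least number of channels, or the sensitivity of the nets to rounding.
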